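# The Banded Isotron: Learning Single Index Models That Are Only Approximately Right

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isotron of Kalai and Sastry learns a Single Index Model (SIM) $u(w\cdot x)$, with $u$ unknown, nondecreasing and $G$-Lipschitz, under any distribution on the unit ball. It relies on the model being exact: moving the conditional mean by $1/G$ can leave it with constant error. We remove this assumption. If the conditional mean is everywhere within $\zeta$ of a SIM, we find in polynomial time a SIM whose mean absolute error is at most $8\zeta+\epsilon$. The constant does not depend on $G$, the dimension or the distribution. If the output need not be a SIM, the error drops to $4\zeta+\epsilon$. More generally, it is at most $\epsilon$ plus twice the *average* gap between two SIMs with a common direction that enclose the conditional mean. We prove that no efficient statistical query algorithm improves on the constant 4. Both of our algorithms use Perceptron updates, have dimension-free sample bounds, and can be kernelized.

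## 1 Introduction

Suppose a lender wants to estimate the probability that a borrower will default, given a vector $x$ of financial measurements. It is plausible that the risk is driven mostly by one score $w\cdot x$ and grows with it. It is much less plausible that two borrowers with the same score always have exactly the same risk. We would like a small departure from the model to cost only a small error.

Write $f(x)=\mathbb E[y|x]$ for the conditional mean. Here are three versions of the task, each containing the previous one. The direction $w$ is unknown, as are the nondecreasing $G$-Lipschitz functions $u$ and $l$.

1. **Exact SIM problem.** We have $f(x)=u(w\cdot x)$. The goal is error $\epsilon$.

2. **Perturbed SIM problem.** We have $|f(x)-u(w\cdot x)|\le\zeta$, and the perturbation may depend on $x$ in any way. The goal is error $O(\zeta)+\epsilon$.

3. **Bracketed SIM problem.** We have $l(w\cdot x)\le f(x)\le u(w\cdot x)$. The goal is error $O(\omega)+\epsilon$, where $\omega=\mathbb E[u(w\cdot x)-l(w\cdot x)]$.

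In the third problem the model may be badly wrong on part of the population. For example, if $f(x)=U(w\cdot x+e(x))$ with $U$ steep and $|e(x)|$ small, the bracket is wide only where $U$ rises.

The main theorem of Kalai and Sastry [14, Theorem 2] solves the first problem in polynomial time, and the output is itself a SIM. Their ISOTRON does not solve the second. For $G\ge8$, take four equally likely points $(-\frac12,\pm\frac14)$ and $(\frac12,\pm\frac1G)$, with labels $\frac18\mp\frac1G$ and $\frac58\pm\frac14$. These labels are within $\zeta=1/G$ of a $G$-Lipschitz SIM in direction $(1,1)/\sqrt2$. When ISOTRON is run on these points, the two pairs cancel in the second coordinate of every update. That coordinate stays at zero, and the mean absolute error never falls below $1/8$.

The failure comes from adding up the updates from different parts of the isotonic fit. Our algorithm divides the fit into bands and updates on only one of them. It chooses the band by running a second learner, which measures how much each band leaves unexplained. That second learner, used alone, solves the third problem.

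**Related work.** For the exact problem, Kakade, Kalai, Kanade and Shamir [12] improved the sample bounds of [14]. Earlier, Kalai [13] learned SIMs by branching programs, using the fact that a nonconstant SIM correlates with a linear function. Our Lemma 1 is a robust form of that fact.

With no model assumption, Gollakota, Gopalan, Klivans and Stavropoulos [8] obtain squared error $O(G\sqrt{\mathrm{opt}})+\epsilon$, where opt is the squared error of the best SIM. Their output is not a SIM, and their bound says nothing about perturbations of size $1/G$ or more. Hu, Tian and Yang [10] give agnostic guarantees for matching losses. Constant-factor approximations of opt are known for Gaussian inputs [18], but there is strong evidence that they are intractable for arbitrary inputs [7]. This is one reason to measure the departure from the model differently.

The closest work is that of Chen, Koehler, Moitra and Yau [3], which builds on the Massart halfspace algorithm of [5]. They allow pointwise perturbations of a generalized linear model with an odd mean function, and they bound the *classification* error with an additive term of order $\zeta$. Their proper learner covers only $\zeta=0$. We estimate the whole conditional mean, allow any nondecreasing Lipschitz mean function, and return a SIM for every $\zeta$. We take from them the idea of letting an improper learner select the region on which a proper learner updates.

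To our knowledge, no earlier polynomial-time algorithm solves the second or third problem under arbitrary distributions with a constant independent of $G$. Our improvement is in the assumption on $f$. For exact models, [12] needs fewer examples than we do.

### 1.1 Formal results

Examples are drawn independently from an arbitrary distribution $D$ on $\mathbb B_n\times[0,1]$, where $\mathbb B_n$ is the unit ball. We assume $G\ge1$, write $t_+=\max\{t,0\}$, and measure time in operations on real numbers. For $h:\mathbb B_n\to[0,1]$, let
$$\operatorname{dist}(h)=\mathbb E\,|h(x)-f(x)|.$$
The excess squared error used in [14] is $\mathbb E(h(x)-f(x))^2\le\operatorname{dist}(h)$, so our upper bounds apply to it too.

One definition covers all three problems. Fix $\gamma\in(0,1]$. A function $d:\mathbb B_n\to[0,1]$ is a **$\gamma$-slack** for $f_0:\mathbb B_n\to[0,1]$ if there is a $w\in\mathbb B_n$ such that, for all $x,x'$ in a set of probability one,
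$$w\cdot x\le w\cdot x'+\gamma\quad\Longrightarrow\quad f_0(x)-f_0(x')\le\min\{d(x),d(x')\}.\tag{1}$$
Thus $d(x)$ bounds the difference in $f_0$ across any pair that involves $x$ and that $w$ fails to order with margin $\gamma$. For any such $f_0$ and $d$, we call
$$c(x)=d(x)+\frac3\gamma\,|f(x)-f_0(x)|$$
a **$\gamma$-defect** of $D$. Every distribution has defects, and $c\le4/\gamma$. The main case is $f_0=f$, where $c=d$.

**Observation 1** *If $l(w\cdot x)\le f_0(x)\le u(w\cdot x)$ for $w\in\mathbb B_n$ and nondecreasing $G$-Lipschitz $l,u$, then $\min\{1,\ u(w\cdot x)-l(w\cdot x)+G\gamma\}$ is a $\gamma$-slack for $f_0$.*

**Proof:** If $z\le z'+\gamma$, then $l(z')\ge l(z)-G\gamma$ and $u(z)\le u(z')+G\gamma$. Substitute each of these in turn into $f_0(x)-f_0(x')\le u(z)-l(z')$, where $z=w\cdot x$ and $z'=w\cdot x'$. ■

The first theorem places no restriction on the form of the output.

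**Theorem 1** *There is an absolute constant $C$ for which the following holds. Let $\epsilon,\delta\in(0,1)$, $K=\lceil8/\epsilon\rceil$ and $m\ge C\gamma^{-2}\epsilon^{-3}\log(2/\delta)$. For every $D$ and every $\gamma$-defect $c$ of $D$, with probability at least $1-\delta$, the output $h$ of* LEVELTRON *on $m$ examples satisfies*
$$\operatorname{dist}(h)\le2\,\mathbb E c+\epsilon.$$

#### 1.1.1 Robust SIM theorem

Our main theorem keeps the form of the output in [14].

**Theorem 2** *Given $\gamma,\epsilon,\delta$, the* BANDED ISOTRON *uses $O\big(\gamma^{-4}\epsilon^{-10}\log\frac2{\gamma\epsilon\delta}\big)$ examples and time $n\cdot\mathrm{poly}(1/\gamma,1/\epsilon,\log(1/\delta))$. It outputs $h(x)=\hat u(\hat w\cdot x)$ with $\hat u$ nondecreasing. For every $D$, every $\gamma$-defect $c$ of $D$ and every $a\ge0$, with probability at least $1-\delta$,*
$$\operatorname{dist}(h)\le2\,\mathbb Ec+2a+18\sqrt{\mathbb E(c-a)_+}+\epsilon.$$
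*In particular, if $c\le a$ everywhere, then $\operatorname{dist}(h)\le4a+\epsilon$.*

Neither algorithm is told $c$ or $a$. For Lipschitz models the theorems read as follows.

**Corollary 1** *Each of the following is achieved, with probability at least $1-\delta$, in time $n\cdot\mathrm{poly}(G,1/\epsilon,\log(1/\delta))$ and with a number of examples independent of $n$.*

*(i) In the perturbed problem, a SIM $h$ with $\operatorname{dist}(h)\le8\zeta+\epsilon$.*

*(ii) In the bracketed problem, a predictor with $\operatorname{dist}(h)\le2\omega+\epsilon$. In the perturbed problem this is $4\zeta+\epsilon$.*

*(iii) If $\mathbb E|f(x)-u(w\cdot x)|^q\le A$ for some $q\ge1$ and some $G$-Lipschitz SIM with values in $[0,1]$, a predictor with $\operatorname{dist}(h)\le12(GA)^{1/(q+1)}+\epsilon$.*

**Proof:** For (i) and (ii), run the algorithms with accuracy $\epsilon/2$ and $\gamma=\epsilon/(8G)$, and use Observation 1. A perturbed SIM lies in the bracket $u\pm\zeta$.

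For (iii), let $s=\max\{(GA)^{1/(q+1)},\epsilon/24\}$. We may assume $s\le1$. Let $f_0(x)$ be the point of $[u(w\cdot x)-s,\,u(w\cdot x)+s]$ nearest to $f(x)$, and let $\gamma=s/G$. Then $f_0$ has a slack of at most $3s$, and $\mathbb E|f-f_0|\le A/s^{q-1}$. Hence $\mathbb Ec\le3s+3GA/s^q\le6s$. Apply Theorem 1 with accuracy $\epsilon/2$. LEVELTRON does not use $\gamma$, so the sample size for $\gamma=\epsilon/(24G)$ suffices. ■

The case $\zeta=0$ of (i) is the main theorem of [14]. Part (iii) with $q=2$ concerns the usual agnostic setting. On the unit ball it is nontrivial for opt up to order $1/G$, whereas the bound of [8] needs opt of order at most $1/G^2$.

The constant in (ii) is the best possible for efficient statistical query algorithms. Such an algorithm accesses $D$ only by asking for expectations of $[-1,1]$-valued functions, which are returned within a given tolerance.

**Theorem 3** *For every $\alpha>0$ there are arbitrarily small $\zeta>0$ with the following property. No algorithm making $\mathrm{poly}(n,G)$ statistical queries of tolerance $1/\mathrm{poly}(n,G)$ achieves $\operatorname{dist}(h)\le(4-\alpha)\zeta$ with probability $2/3$ on every instance of the perturbed problem. The same is true of $\mathbb E(h-f)^2\le(1-\alpha)\zeta$.*

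Appendix A proves this. Appendix B shows that the two upper bounds cannot be merged: it is NP-hard to find a *SIM* with error $O(\mathbb Ec)+\epsilon$.

### 1.2 Algorithms

The first algorithm keeps one Perceptron for each of $K+1$ prediction levels. Let $\tilde x=(x,1)$, and let
$$\phi_k(p)=(1-|Kp-k|)_+,\qquad k=0,\dots,K.$$
These functions sum to one on $[0,1]$, and $\phi_k$ vanishes unless $|p-k/K|<1/K$.

> **LEVELTRON**
>
> Input: $K$ and $\langle(x_i,y_i)\rangle_{i=1}^m$. Set $v_0,\dots,v_K:=0\in\mathbb R^{n+1}$.
>
> For $i:=1,\dots,m$:
>
> 1. Define $h_i(x)$ as the smallest $p\in[0,1]$ with $F_x(p):=\sum_k\phi_k(p)\,v_k\cdot\tilde x\le0$, or as $1$ if there is none.
> 2. Let $p_i:=h_i(x_i)$, and for each $k$ set $v_k:=v_k+\phi_k(p_i)(y_i-p_i)\tilde x_i$.
>
> Output $h:=\frac1m\sum_ih_i$.

Since $F_x$ is piecewise linear, $p=h_i(x)$ takes $O(Kn)$ time to compute. Either $F_x(p)=0$, or $p=0$ and $F_x(p)<0$, or $p=1$ and $F_x(p)>0$. In every case,
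$$(y-p)F_x(p)\le0\quad\text{for all }y\in[0,1].\tag{2}$$
LEVELTRON is an instance of the defensive forecasting method of Vovk, Takemura and Shafer [17], with test functions like those of Kakade and Foster [11]. It enforces a form of multicalibration [9]. Our contribution here is the guarantee in Theorem 1.

The second algorithm uses PAV, which returns the least-squares nondecreasing fit to one-dimensional data. As in [14], the fit is interpolated linearly between data points and is constant beyond them.

> **BANDED ISOTRON**
>
> Input: $K,T,m$ and a source of examples.
>
> For each $J:=1,\dots,K$, start from $w^1:=0$ and do the following for $t:=1,\dots,T$:
>
> 1. Draw $m$ fresh examples. Let $u^t$ be the PAV fit to $\langle(w^t\cdot x_i,y_i)\rangle_{i=1}^m$. Let $h^t(x):=u^t(w^t\cdot x)$ and $\hat y_i:=h^t(x_i)$.
> 2. Cut $[0,1]$ into $J$ equal intervals. The *band* $I_j$ consists of those $i$ with $\hat y_i$ in the $j$th interval. Let $\mu_j:=|I_j|/m$.
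> 3. Run LEVELTRON with parameter $K$ on each band separately, taking its examples in the order drawn. From its predictions compute the *score* $s_j:=\frac1m\sum_{i\in I_j}|p_i-\hat y_i|$.
> 4. Choose a nonempty band maximizing $(s_j-4/J^2)/\mu_j$, and set
> $$w^{t+1}:=w^t+\frac1m\sum_{i\in I_j}(y_i-\hat y_i)x_i.$$
>
> Among all $KT$ rounds, output the $h^t$ with the smallest total score $\sum_js_j$.

With $J=1$ the update is that of ISOTRON II in [14].

## 2 Analysis

We begin with a deterministic inequality. It says that residuals averaging more than twice the slack must correlate positively with the true index, however unevenly the index values are spaced.

**Lemma 1** *Consider finitely many weights $\lambda_i>0$, reals $z_i,r_i$, and $d_i\ge0$. Suppose that $\sum\lambda_ir_i=0$, and that $r_i-r_j\le\min\{d_i,d_j\}$ whenever $z_i\le z_j+\gamma$. Then*
$$\sum\lambda_i|r_i|\le2\sum\lambda_id_i+\frac2\gamma\Big(\sum\lambda_ir_iz_i\Big)_+.$$

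**Proof:** Call $i$ positive or negative according to the sign of $r_i$. Each of the two classes contributes $A=\frac12\sum\lambda_i|r_i|$ to the left side. Let $W=\sum\lambda_id_i$. We may assume $A>W$, and we must show $\sum\lambda_ir_iz_i\ge\gamma(A-W)$.

Let $z^+$ be the smallest $z_i$ over positive indices, and $z^-$ the largest over negative indices. Comparing with the indices that attain these values gives two facts:

- a negative $j$ with $z_j\ge z^+-\gamma$ has $|r_j|\le d_j$;
- a positive $i$ with $z_i\le z^-$ has $r_i\le d_i$.

For a threshold $s$, let
$$C(s)=\sum_{z_i>s}\lambda_ir_i=A-\sum_{r_i>0,\ z_i\le s}\lambda_ir_i-\sum_{r_j<0,\ z_j>s}\lambda_j|r_j|.$$
If $s\ge z^-$, the first expression has no negative terms, so $C(s)\ge0$. If $s<z^+$, the first sum on the right is empty and the second is at most $A$, so again $C(s)\ge0$. If $z^+-\gamma\le s<\max\{z^+,z^-\}$, the two facts apply to every index in the two sums on the right, so $C(s)\ge A-W$.

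These cases cover all $s$, and the last covers an interval of length at least $\gamma$. Since $\sum\lambda_ir_i=0$,
$$\sum\lambda_ir_iz_i=\int_{-\infty}^{\infty}C(s)\,ds\ge\gamma(A-W).\qquad■$$

From now on, fix a defect $c$ together with its $f_0$, $d$ and $w$. All points are taken from the set on which (1) holds. Write $f_i=f(x_i)$, $c_i=c(x_i)$ and $z_i=w\cdot x_i\in[-1,1]$.

**Lemma 2** *Let $\lambda_i>0$, and let the numbers $q_i$ lie in an interval of length $\kappa$. Put $R_0=\sum\lambda_i(f_i-q_i)$ and $R_1=\sum\lambda_i(f_i-q_i)z_i$. Then*
$$\sum\lambda_i|f_i-q_i|\le2\sum\lambda_i(c_i+\kappa)+\frac3\gamma|R_0|+\frac2\gamma(R_1)_+.$$

**Proof:** Let $E=\sum\lambda_i|f_i-f_0(x_i)|$. Let $\bar r$ be the weighted mean of $f_0(x_i)-q_i$, so that $|\bar r|\sum\lambda_i\le|R_0|+E$. By (1), the numbers $r_i=f_0(x_i)-q_i-\bar r$ satisfy the hypotheses of Lemma 1 with $d_i=d(x_i)+\kappa$. Moreover,
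$$\sum\lambda_i|f_i-q_i|\le\sum\lambda_i|r_i|+|R_0|+2E,\qquad\sum\lambda_ir_iz_i\le R_1+|R_0|+2E.$$
Apply Lemma 1 and use $\gamma\le1$. The terms in $|R_0|$ total at most $3|R_0|/\gamma$. The terms in $E$ total at most $6E/\gamma=2\sum\lambda_i(c_i-d(x_i))$. ■

### 2.1 LEVELTRON analysis

**Lemma 3** *Fix $x_1,\dots,x_m$, and let the labels be independent with means $f_i$. Let $\Delta=6\sqrt{Km\log(2/\delta)}$. With probability at least $1-\delta$, the predictions of* LEVELTRON *satisfy*
$$\sum|f_i-p_i|\le2\sum c_i+\frac{4m}K+\frac{5\Delta}\gamma,\tag{3}$$
$$\sum|p_i-q|\le\sum|f_i-q|+\frac{2m}K+\Delta\quad\text{for every }q\in\mathbb R.\tag{4}$$

**Proof:** Step $i$ changes $\sum_k\|v_k\|^2$ by
$$2(y_i-p_i)F_{x_i}(p_i)+(y_i-p_i)^2\|\tilde x_i\|^2\sum_k\phi_k(p_i)^2,$$
which is at most $2$ by (2). So $\sum_k\|v_k\|^2\le2m$ at the end.

Let $N_k=\sum_i\phi_k(p_i)(y_i-f_i)\tilde x_i$. Since $p_i$ is chosen before $y_i$ is read, $(N_0,\dots,N_K)$ is the endpoint of a martingale whose increments have norm at most $\sqrt2$. Pinelis's inequality [16] says that a Hilbert space martingale with $m$ increments of norm at most $B$ reaches norm $s$ with probability at most $2e^{-s^2/(2mB^2)}$. Thus $\sum_k\|N_k\|^2\le4m\log(2/\delta)$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives
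$$\sum_k\Big\|\sum_i\phi_k(p_i)(f_i-p_i)\tilde x_i\Big\|=\sum_k\|v_k-N_k\|\le\Delta.$$

Fix $k$, put $\lambda_i=\phi_k(p_i)$, and drop the indices of weight zero. Apply Lemma 2 with $q_i=p_i$ and $\kappa=2/K$. Both $|R_0|$ and $|R_1|$ are at most $\|v_k-N_k\|$. Summing over $k$ proves (3).

With the same weights, every $p_i$ is within $1/K$ of $k/K$, so
$$\sum\lambda_i|p_i-q|\le\Big|\sum\lambda_i(p_i-q)\Big|+\frac2K\sum\lambda_i\le\sum\lambda_i|f_i-q|+|R_0|+\frac2K\sum\lambda_i.$$
Summing over $k$ proves (4). ■

**Proof:[Theorem 1]** By convexity, $\operatorname{dist}(h)\le\frac1m\sum\operatorname{dist}(h_i)$. The quantities $\operatorname{dist}(h_i)-|f_i-p_i|$ are martingale differences in $[-1,1]$, and the $c_i$ are independent and lie in $[0,4/\gamma]$. Apply Azuma's inequality to the former, Hoeffding's inequality to the latter, and Lemma 3, each with failure probability $\delta/3$. This gives
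$$\operatorname{dist}(h)\le2\,\mathbb Ec+\frac4K+O\Big(\frac1\gamma\sqrt{\frac{K\log(2/\delta)}m}\Big).$$
Each of the last two terms is at most $\epsilon/2$ when $C$ is large enough. ■

### 2.2 BANDED ISOTRON analysis

Fix $a\ge0$ and write $b=\mathbb E(c-a)_+$. For a large absolute constant $C$, set
$$K=\Big\lceil\frac{14}\epsilon\Big\rceil,\qquad T=\Big\lfloor\frac{4K^4}{\gamma^2}\Big\rfloor+1,\qquad\xi=\frac1{8K^2},\qquad m=\Big\lceil\frac{CK}{\gamma^2\xi^2}\log\frac K{\gamma\delta}\Big\rceil.$$
In a given round, a *slab* is a nonempty set of indices $i$ determined by requiring $w^t\cdot x_i$ to lie in some interval. There are at most $m^2$ slabs. They do not depend on that round's labels, and every nonempty band is one of them.

**Lemma 4** *With probability at least $1-\delta$, the following hold in all $KT$ rounds.*

*(a) For every slab $I$, both $|\sum_{i\in I}(y_i-f_i)|$ and $|\sum_{i\in I}(y_i-f_i)z_i|$ are at most $\gamma\xi m$.*

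*(b) For every slab $I$, the run of* LEVELTRON *on $I$ satisfies (3) and (4), with $|I|$ in place of $m$ and $\gamma\xi m$ in place of $\Delta$.*

*(c) The sample means of $c$ and $(c-a)_+$ exceed their expectations by at most $\xi$.*

*(d) $\operatorname{dist}(h^t)\le\frac1m\sum_i|\hat y_i-f_i|+\xi$.*

**Proof:** Condition on the earlier rounds, which fix $w^t$. For (a) and (b), condition also on the $x_i$, and apply Hoeffding's inequality and Lemma 3 to each slab. Part (c) is Hoeffding's inequality for variables in $[0,4/\gamma]$.

For (d), every nondecreasing $u:\mathbb R\to[0,1]$ is a mixture of indicators of upper intervals, a class of VC dimension one. By contraction, the functions $x\mapsto|u(w^t\cdot x)-f(x)|$ therefore have Rademacher complexity $O(m^{-1/2})$. By McDiarmid's inequality, with probability $1-\delta'$, all their sample means are within $O(\sqrt{\log(2/\delta')/m})$ of their expectations.

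A union bound over the $O(KTm^2)$ events completes the proof. ■

Assume from here on that (a)–(d) hold. We show that a small total score certifies a good hypothesis, while a large one forces progress toward $w$.

**Lemma 5** *In every round, $\operatorname{dist}(h^t)\le\sum_js_j+2\,\mathbb Ec+5/K$.*

**Proof:** Use $|\hat y_i-f_i|\le|\hat y_i-p_i|+|p_i-f_i|$, and sum (3) over the bands. With (c) and (d), this gives
$$\operatorname{dist}(h^t)\le\sum_js_j+2\,\mathbb Ec+\frac4K+(5J+3)\xi.$$
The last term is at most $8K\xi=1/K$. ■

**Lemma 6** *Suppose $b\le1/J^2$. In any round with this $J$ in which $\sum_js_j>2a+9/J$,*
$$w^{t+1}\cdot w-w^t\cdot w\ge\frac\gamma{2J^2}.$$

**Proof:** The numbers $s_j-4/J^2$ sum to more than $2a+5/J$ over the nonempty bands, and the $\mu_j$ sum to one. So the chosen band $I=I_j$ satisfies
$$s_j>\Big(2a+\frac5J\Big)\mu_j+\frac4{J^2}.\tag{5}$$
Let $D_j=\frac1m\sum_{i\in I}|f_i-\hat y_i|$. Apply (4) with $q$ the midpoint of the band's interval. Since $|\hat y_i-q|\le1/(2J)$ on $I$ and $J\le K$,
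$$s_j\le D_j+\frac{3\mu_j}J+\xi.\tag{6}$$

Let $g=w^{t+1}-w^t$. Apply Lemma 2 on $I$ with $\lambda_i=1/m$, $q_i=\hat y_i$ and $\kappa=1/J$. A band is a union of PAV pools (level sets of the fit), and the residuals $y_i-\hat y_i$ sum to zero on each pool [14, Observation 2]. Hence (a) gives $|R_0|\le\gamma\xi$ and $R_1\le g\cdot w+\gamma\xi$. By (c), $\frac1m\sum_{i\in I}c_i\le a\mu_j+b+\xi$. Therefore
$$D_j\le\Big(2a+\frac2J\Big)\mu_j+2b+7\xi+\frac2\gamma(g\cdot w)_+.\tag{7}$$
Since $2b+8\xi\le3/J^2$, inequalities (5)–(7) imply $\frac2\gamma(g\cdot w)_+>1/J^2$. ■

**Lemma 7** *In every round, $\|w^{t+1}\|^2-\|w^t\|^2\le1$.*

**Proof:** The step has norm at most one, so it suffices to show that its inner product with $w^t$ is nonpositive. This is equation (7) of [14], applied one pool at a time.

Fix a pool $P$ and a threshold $s$. The residuals of the points of $P$ with $w^t\cdot x_i>s$ have a nonpositive sum. Otherwise, raising the fit slightly on those points would preserve monotonicity and lower the squared error. The residuals on all of $P$ sum to zero, so integrating over $s$ gives $\sum_{i\in P}(y_i-\hat y_i)\,w^t\cdot x_i\le0$. Now sum over the pools in the chosen band. ■

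**Proof:[Theorem 2]** The bound is trivial if $b>1$. Otherwise consider the run with $J=\min\{K,\lfloor b^{-1/2}\rfloor\}$, taking $J=K$ if $b=0$. Then $b\le1/J^2$ and $1/J\le1/K+2\sqrt b$.

If all $T$ rounds of this run had total score above $2a+9/J$, Lemmas 6 and 7 would give
$$\frac{T\gamma}{2J^2}\le w^{T+1}\cdot w\le\|w^{T+1}\|\le\sqrt T,$$
which contradicts the choice of $T$. So the smallest total score is at most $2a+9/J$. By Lemma 5, the output satisfies
$$\operatorname{dist}(h)\le2\,\mathbb Ec+2a+18\sqrt b+14/K.$$
The algorithm draws $KTm$ examples, and each round takes $O(mKn+m\log m)$ time. ■

## 3 Kernelization and steep mean functions

Every vector in the two algorithms is a linear combination of examples and is used only through inner products. We may therefore replace $x\cdot x'$ by any positive semidefinite kernel that is at most one on the diagonal. The proofs of Theorems 1 and 2 are unchanged.

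In finite dimension we can instead make the dependence on $\gamma$ logarithmic. By Observation 1, the next theorem solves the bracketed problem, with the same factor of 2, in time polynomial in $n$, $1/\epsilon$ and $\log G$.

**Theorem 4** *Let $d$ be a $\gamma$-slack for $f$. A variant of* LEVELTRON *uses $m=O\big(n^2\epsilon^{-5}\log^2\frac{2n}{\gamma\epsilon}\big)$ examples and $\mathrm{poly}(m)$ time, and outputs $h$ with $\mathbb E[\operatorname{dist}(h)]\le2\,\mathbb Ed+\epsilon$.*

By convexity and Hoeffding's inequality, the average of $O(\epsilon^{-2}\log(2/\delta))$ independent outputs has error at most $2\,\mathbb Ed+2\epsilon$ with probability $1-\delta$.

**Proof:** We rescale each level in the manner of online Lewis weights [19]. Write $\|q\|_M=\sqrt{q^\top Mq}$, and set
$$K=\lceil12/\epsilon\rceil,\qquad L=4(n+1)\log(3m/\gamma),\qquad\tau=\frac{(\epsilon/126)^2}{(K+1)L}.$$
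Level $k$ also keeps a matrix $M_k$, initially $\gamma^2I$. Given $x$, let $\nu_k=\|\tilde x\|_{M_k^{-1}}$ and $\alpha_k=\min\{1,\tau/\nu_k\}$. Choose $p$ as before, but from
$$F_x(p)=\sum_k\phi_k(p)\,\alpha_k\,v_k^\top M_k^{-1}\tilde x.$$
With $\lambda=\alpha_k\phi_k(p)$, level $k$ is updated by
$$v_k:=v_k+\lambda(y-p)\tilde x,\qquad M_k:=M_k+\lambda\tilde x\tilde x^\top/\nu_k.$$
The output is again the average of the $m$ predictors.

*The matrices.* Fix a level $k$, and let $\lambda_i$ and $\ell_i\le\tau$ be the values of $\lambda$ and $\lambda\nu_k$ at step $i$. Since $|q\cdot\tilde x|\le\nu_k\|q\|_{M_k}$, step $i$ increases $\|q\|_{M_k}$ by at most $\lambda_i|q\cdot\tilde x_i|$. So at the end, for every $q$,
$$\|q\|_{M_k}\le\gamma\|q\|+\sum\lambda_i|q\cdot\tilde x_i|.\tag{8}$$
In particular, the eigenvalues of $M_k$ are at most $(3m)^2$. Step $i$ multiplies $\det M_k$ by $1+\ell_i\ge e^{\ell_i/2}$, so $\sum\ell_i\le L$. Whenever $\lambda_i<\phi_k(p_i)$ we have $\ell_i=\tau\phi_k(p_i)$. Hence
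$$\sum_i\big(\phi_k(p_i)-\lambda_i\big)\le L/\tau.\tag{9}$$

*The residuals.* Let $N_k=\sum\lambda_i(y_i-f_i)\tilde x_i$. Expand the change in $\sum_k\|v_k\|^2_{M_k^{-1}}$ at each step, using that the matrices only grow. The cross terms have a nonpositive sum by (2). Over the whole run, the quadratic terms contribute at most $\sum\ell_i^2\le\tau L$ per level. So the final value is at most $(K+1)\tau L$. The same bound holds for $\mathbb E\sum_k\|N_k\|^2_{M_k^{-1}}$, where the cross terms have mean zero. Thus $\rho=\max_k\|v_k-N_k\|_{M_k^{-1}}$ satisfies
$$\mathbb E\rho\le2\sqrt{(K+1)\tau L}=\epsilon/63.$$

*One level.* Fix a level with $\Lambda=\sum\lambda_i\ge1$, and let $\bar r$ be the weighted mean of $f_i-p_i$. For every $q$ we have $|\sum\lambda_i(f_i-p_i)\,q\cdot\tilde x_i|\le\rho\|q\|_{M_k}$. Taking $q=(0,1)$ and using (8) gives $|\bar r|\le2\rho$. Taking $q=(w,-\theta)$, where $\theta$ is a weighted median of the $z_i$, then gives
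$$\sum\lambda_i(f_i-p_i-\bar r)(z_i-\theta)\le3\rho\sum\lambda_i|z_i-\theta|+2\rho\gamma.$$
Because $\theta$ is a median, there are $\sigma_i\in[-1,1]$ with $\sigma_i(z_i-\theta)=|z_i-\theta|$ and $\sum\lambda_i\sigma_i=0$. Put $r_i=f_i-p_i-\bar r-3\rho\sigma_i$. Then $\sum\lambda_ir_i=0$ and $\sum\lambda_ir_iz_i\le2\rho\gamma$. Lemma 1 applies to the indices of positive weight, with $d_i=d(x_i)+2/K+6\rho$. Since $|f_i-p_i|\le|r_i|+5\rho$, it gives
$$\sum\lambda_i|f_i-p_i|\le2\sum\lambda_id(x_i)+\Lambda\,(4/K+21\rho).$$

*All levels.* A level with $\Lambda<1$ contributes at most one. Summing over levels and using (9),
$$\frac1m\sum|f_i-p_i|\le\frac2m\sum d(x_i)+\frac4K+21\rho+\frac{(K+1)(1+L/\tau)}m.$$
For $m$ of the stated order, each of the last three terms has expectation at most $\epsilon/3$. The expectation of the left side is at least $\mathbb E[\operatorname{dist}(h)]$, by convexity. ■

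## 4 Conclusions and future work

A SIM does not have to be exact to be learned under an arbitrary distribution. A pointwise perturbation costs only a constant multiple of its size, however steep the mean function is. For unrestricted outputs the constant is 4, and efficient statistical query algorithms cannot lower it. When the output must be a SIM, we leave a gap between 4 and 8. The sample bound in Theorem 2 is also far from tuned, since it draws new data in every round. It would be good to know whether the same robustness is possible with no more examples than the exact problem requires.

## References

[1] Bellare, M., Goldwasser,S., Lund, C., & Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

[2] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

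[3] Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*. arXiv:2006.04787.

[4] Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

[5] Diakonikolas, I., Gouleakis, T., & Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

[6] Diakonikolas, I., & Kane, D. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.

[7] Diakonikolas, I., Kane, D., Manurangsi, P., & Ren, L. (2022). Hardness of learning a single neuron with adversarial label noise. *AISTATS*.

[8] Gollakota, A., Gopalan, P., Klivans, A., & Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. *NeurIPS*. arXiv:2306.10615.

[9] Hébert-Johnson, Ú., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

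[10] Hu, L., Tian, K., & Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

[11] Kakade, S., & Foster, D. (2004). Deterministic calibration and Nash equilibrium. *COLT*.

[12] Kakade, S., Kalai, A., Kanade, V., & Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*. arXiv:1104.2018.

[13] Kalai, A. (2004). Learning monotonic linear functions. *COLT*.

[14] Kalai, A., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

[15] Nasser, R., & Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*.

[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1679–1706.

[17] Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. *AISTATS*.

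[18] Wang, P., Zarifis, N., Diakonikolas, I., & Diakonikolas, J. (2025). Robustly learning monotone single-index models. arXiv:2508.04670.

[19] Woodruff, D., & Yasuda, T. (2023). Online Lewis weight sampling. *SODA*.

## A Proof of Theorem 3

We build many orthogonal functions, each close to a SIM over low-degree monomials. The orthogonality argument is that of [2]. The use of a polynomial that agrees with a parity on typical inputs comes from [4]. Hiding a small class behind bounded noise follows the Massart lower bounds of [6, 15]. Notation in the appendices is local.

**The functions.** Fix an integer $j\ge1$, let $\beta=2^{-j}$, and fix $0<\iota\le\beta$. Put $t=\iota^{-1/2}$ and $\zeta=(\beta+\iota)/4$. Let $k$ be a large even integer. Constants in $O(\sqrt k)$ depend only on $j$ and $\iota$.

Jackson's theorem says that an $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/r)$ of a polynomial of degree $r$. Applied to a trapezoid, it yields a polynomial $\psi$ of degree $O(\sqrt k)$ that maps $[-k,k]$ into $[0,1]$ and satisfies
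$$\psi(s)\ge1-\iota\ \text{ for }|s|\le t\sqrt k,\qquad\psi(s)\le\iota\ \text{ for }2t\sqrt k\le|s|\le k.$$
Take $k$ large enough that $\deg\psi<k/2$.

Let $P\ge jk$ be prime, and let $a$ be uniform on $\{\pm1\}^{[jk]\times\mathbb F_P}$. Each polynomial $H$ over $\mathbb F_P$ of degree below $k/2$ selects the $jk$ coordinates $(i,H(i))$. There are $P^{k/2}$ such selections, and any two share fewer than $k/2$ coordinates.

Split the selected coordinates into $j$ blocks of size $k$. Let $S_i$ and $\chi_i$ be the sum and the product of block $i$, and define
$$B=\prod_{i=1}^j\frac{1+\chi_i}2,\qquad\Psi=\prod_{i=1}^j\psi(S_i),\qquad g_H=\Psi\cdot(B-\beta),\qquad f_H^\pm=\frac{1\pm g_H}2.$$
Labels lie in $\{0,1\}$ and have mean $f_H^+$ or $f_H^-$.

Every term in the expansion of $B-\beta$ contains some $\chi_i$. So every multilinear monomial of $g_H$ involves at least $k-\deg\psi>k/2$ variables, all of them selected by $H$. The $g_H$ are therefore pairwise orthogonal.

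Chebyshev's inequality gives $\mathbb E(1-\Psi)\le2j\iota$. Since $B$ is an indicator with mean $\beta$,
$$\mathbb E|g_H|\ge2\beta(1-\beta)-2j\iota,\qquad\mathbb Eg_H^2\ge\beta(1-\beta)-4j\iota.\tag{10}$$

**They are perturbed SIMs.** Call $a$ typical if every $|S_i|\le2t\sqrt k$. Since $\chi_i$ is a function of $S_i$, univariate interpolation in each block gives a polynomial $B_0$ of degree $O(\sqrt k)$ that equals $B$ on typical inputs. Let $V(s)=\prod_v(s-v)^2$, where $v$ ranges over the integers with $|v|\le2t\sqrt k$. Set
$$z=\Psi\cdot\Big(B_0-\|B_0\|_\infty\sum_iV(S_i)\Big).$$
This polynomial has degree at most some $r=O(\sqrt k)$.

On typical inputs, $z=\Psi B\in[0,1]$. On the others, $z\le0$ and $\Psi\le\iota$. In both cases $g_H-z_+\in[-\beta,\iota]$. Hence $f_H^+$ is everywhere within $\zeta$ of
$$u(z)=\frac{1+\min\{z_+,1\}}2+\frac{\iota-\beta}4,$$
which is nondecreasing and takes values in $[0,1]$. Likewise $f_H^-$ is within $\zeta$ of $1-u(z)$, a nondecreasing function of $-z$.

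Let $x$ list all $n\le(jkP+1)^r$ multilinear monomials in $a$ of degree at most $r$, divided by $\sqrt n$. Then $\|x\|=1$, and $z=C_k\sqrt n\,(w\cdot x)$ for a unit vector $w$ and a constant $C_k$ independent of $P$ and $H$. So both signs give instances of the perturbed problem with $G=\max\{1,C_k\sqrt n\}$.

**The queries.** Answer every query as if $y$ were a fair coin independent of $x$. Under $f_H^\pm$, the answer to a query $\varphi$ is then wrong by
$$\Big|\mathbb E\Big[g_H\cdot\frac{\varphi(x,1)-\varphi(x,0)}2\Big]\Big|.$$
By Bessel's inequality, this exceeds a tolerance $\tau$ for at most $\tau^{-2}$ choices of $H$. After $Q$ queries, the answers are therefore valid for both signs of all but $Q/\tau^2$ choices of $H$.

If $Q$ and $1/\tau$ are bounded by a fixed polynomial in $n$ and $G$, then $Q/\tau^2\le P^{C'r}$ for large $P$, where $C'$ depends only on that polynomial. Choose $k$ with $C'r<k/2$, and let $P\to\infty$. The excluded fraction of the $H$ tends to zero.

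For any output $h$, the absolute errors against $f_H^+$ and $f_H^-$ sum to at least $\mathbb E|g_H|$, and the squared errors sum to at least $\frac12\mathbb Eg_H^2$. Choose $H$ and the sign at random. By (10), for every fixing of the algorithm's coins, each of the bounds
$$\operatorname{dist}(h)\ge\beta(1-\beta)-j\iota,\qquad\mathbb E(h-f)^2\ge\tfrac14\beta(1-\beta)-j\iota$$
holds with probability at least $1/2-o(1)$.

As $\iota\to0$, the right sides divided by $\zeta$ tend to $4(1-\beta)$ and $1-\beta$. The theorem follows by taking any $j$ with $4\beta<\alpha$, and then $\iota$ small enough. ■

## B Average slack and proper outputs

**Proposition 1** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $C$ and $\mathrm{poly}(n,1/\gamma,1/\epsilon)$-time algorithm that, whenever $d$ is a $\gamma$-slack for $f$, outputs with probability $2/3$ a SIM $h$ with $\operatorname{dist}(h)\le C\,\mathbb Ed+\epsilon$.*

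**Proof:** We reduce from minimum hitting set (equivalently, set cover), which is NP-hard to approximate within any constant factor [1]. Take an instance on $N$ elements whose optimum has size $s\ge1$. Let $a_1,\dots,a_K\in\mathbb R^N$ list the vectors $-e_1,\dots,-e_N$ and the indicator vectors of the sets. Let $D$ be uniform on the $2K$ points
$$x_k^\pm=\frac{(k,\pm a_k)}{K+N},\qquad\text{with labels}\quad f(x_k^-)=\frac{2k-1}{2K},\quad f(x_k^+)=\frac{2k}{2K}.$$

Put $v_i=N$ on an optimal hitting set and $v_i=-1$ elsewhere. Then $|v\cdot a_k|\le N^2$ for all $k$, and $v\cdot a_k\ge1$ for all but $s$ values of $k$. Let $w$ be the unit vector along $(3N^2,v)$, and let $\gamma=1/(8N^2(K+N))$. Then $w$ orders every two points correctly, with a gap greater than $\gamma$, apart from those $s$ pairs $x_k^\pm$. So the function equal to $1/(2K)$ on those pairs and zero elsewhere is a $\gamma$-slack. Its mean is $s/(2K^2)$.

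Run the algorithm with $\epsilon=1/(4K^2)$, and let $(\hat t,\hat v)$ be the direction of its output. Call $k$ violated if $\hat v\cdot a_k\le0$. A violated $k$ has $h(x_k^+)\le h(x_k^-)$, so it contributes at least $1/(4K^2)$ to $\operatorname{dist}(h)$. Thus at most $2Cs+1$ indices are violated.

Take every element $i$ with $\hat v_i\ge0$, and one element from each violated set. A set that is not violated contains some $i$ with $\hat v_i>0$, so this is a hitting set. Its size is at most the number of violated indices, and hence at most $(2C+1)s$. ■
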